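# Left and Right Clifford Networks: The Order of Multiplication Costs One Layer

Claude

*Autonomous unpublished manuscript*

The weights of a Clifford network may multiply their inputs on the left or on the right, and density theorems do not distinguish the two choices. This paper shows that for the activation function $z/(1+|z|)$ the choice affects expressive power at every depth. Over each non-commutative Clifford algebra, the quaternions included, some function is a limit of right networks with one neuron in each of $L$ hidden layers, but is not a limit of left networks with $L$ hidden layers and bounded size. Over algebras of large dimension $d$ the gap appears at constant error. On certain classification problems with sufficiently small margin, $d^2$ right neurons make no mistakes, while left networks of the same depth, polynomial size and arbitrary weights are barely better than chance. One extra hidden layer removes both gaps.

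## 1 Introduction

Anyone who builds a neural network over a non-commutative algebra has to decide on which side the weights act. Pearson (2003) derived back-propagation for Clifford networks and studied their approximating power with the activation function

$$f(z)=\frac{z}{1+|z|}.$$

He observed that his density argument applies to either side, and concluded that the choice is theoretically immaterial. He added that little was known about its practical effect.

Density says nothing about the size of a network. Once size is counted, the two kinds of network turn out to be incomparable at every depth. Write $d$ for the dimension of the algebra and $L$ for the number of hidden layers. Four results are proved for the activation $f$.

- **One more layer suffices** (Theorem 1). A right network with $N$ inputs and $K$ neurons is a limit of left networks with one more hidden layer and $(d+1)(N+K)$ neurons.
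- **No bounded width replaces that layer** (Theorem 2). This holds for approximation to arbitrary accuracy, at every depth and over every non-commutative Clifford algebra.
- **With one hidden layer the gap needs only polynomial precision** (Theorem 3). On a problem that right networks solve with polynomial size and weights, left networks need output weights of total norm $\exp(\Omega(d^{1/8}))$.
- **At every depth the gap is superpolynomial at constant error** (Theorem 4, the main result). For fixed $L$ and large $d$, right networks with $d^2$ neurons solve a family of classification problems exactly. When the margin is small enough, left networks of the same depth with $d^{(\log_2 d)^\kappa}$ neurons, $\kappa=2^{-L-2}$, have error at least $1/2-\delta$ for any prescribed $\delta>0$. Weights are unrestricted on both sides.

The last lower bound allows a wide class of activation functions, and it also holds for real, complex and quaternion networks. So the advantage that a large Clifford algebra has over these networks can be lost by multiplying on the wrong side. Its proof adapts the rank method of Limaye, Srinivasan & Tavenas (2021). Earlier work is discussed in Section 6.

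## 2 Clifford Algebras

This section fixes notation and then constructs inputs on which a left neuron sees much less than a right neuron.

### 2.1 Notation

The algebra $\mathcal A=\mathcal R_{p,q}$ is generated by $n=p+q$ anticommuting elements $e_1,\dots,e_n$, of which $p$ have square $1$ and $q$ have square $-1$. It has dimension $d=2^n$, and it is non-commutative exactly when $n\ge2$. The ordered products $e_A$ of generators form a basis, with $e_0=1$. The coordinates of $x$ are written $[x]_A$, and $[x]_0$ is the scalar part. The inner product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$ make this basis orthonormal, whatever the signature.

Multiplication by $e_A$ on either side permutes the basis up to sign, so it is orthogonal. Since $[e_Ae_B]_0$ is $\pm1$ for $A=B$ and zero otherwise, $|[xy]_0|\le|x||y|$.

### 2.2 A Decomposition into Left Ideals

**Lemma 1** *There are an integer $M$ with $\frac12d^{1/8}\le M\le d^{1/4}$, a left ideal $I$, and basis elements $e^1=1,e^2,\dots,e^M$ such that $\mathcal A$ is the orthogonal direct sum*

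$$\mathcal A=Ie^1\oplus\dots\oplus Ie^M .$$

*In particular $\dim I=d/M\le2d^{7/8}$. The orthogonal projection onto $I$ is right multiplication by an element $\pi_I$ with $|\pi_I|\le1$.*

**Proof:** Let $r=\lfloor\max(p,q)/4\rfloor$ and $M=2^r$. Choose $r$ disjoint quadruples of generators, all with the same square, and let $\gamma_j$ be the product of the $j$th quadruple. The $\gamma_j$ commute and have square $1$. Right multiplications by them are therefore commuting orthogonal involutions. Their joint eigenspaces are mutually orthogonal left ideals with sum $\mathcal A$.

Let $I$ be the eigenspace on which all the eigenvalues are $1$, and put $\pi_I=\prod_j(1+\gamma_j)/2$. The first generator of the $j$th quadruple anticommutes with $\gamma_j$ and commutes with the other $\gamma_i$. Right multiplication by the $2^r$ ordered products of these generators thus carries $I$ onto the $2^r$ eigenspaces. ∎

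## 3 Left and Right Networks

**Definition 1** *A* left neuron *computes $f(\sum_iw_ix_i+\theta)$ and a* right neuron *computes $f(\sum_ix_iw_i+\theta)$, with all quantities in $\mathcal A$. A* left network *consists of hidden layers of left neurons, each fed by the preceding layer, and an output $\sum_j\alpha_jo_j+\beta$ formed from the values $o_j$ of the last layer. A* right network *has right neurons and output $\sum_jo_j\alpha_j+\beta$. Only hidden neurons are counted.*

Reversing the order of the generators in every product gives an anti-automorphism of $\mathcal A$. It preserves norms and scalar parts and commutes with $f$. Every result below therefore also holds with left and right exchanged.

A *limit* of networks means a limit that is uniform on compact sets. Such limits can be composed, because all the functions involved are continuous.

**Theorem 1** *A right network with $N$ inputs, $L$ hidden layers and $K$ neurons is a limit of left networks with $L+1$ hidden layers and $(d+1)(N+K)$ neurons.*

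**Proof:** The derivative of $f$ at $0$ is the identity, and its derivative at $e_A$ is $x\mapsto x/2-[x]_Ae_A/4$. Hence

$$[x]_A=\lim_{t\to0^+}t^{-1}e_A^{-1}\big(2f(tx)-4f(e_A+tx)+4f(e_A)\big).$$

In the limit, a first layer with $d+1$ left neurons per input supplies all the real coordinates of the inputs.

Real numbers commute with weights. So once the real coordinates of a layer are available, a left neuron can be given any real-affine function of them as its argument. In particular it can be given the argument $z$ of a right neuron in the next layer, or any of the reflections $z-2[z]_Ae_A$. These all have the same norm, so

$$[f(z)]_A=\tfrac12e_A^{-1}\big(f(z)-f(z-2[z]_Ae_A)\big).$$

Thus $d+1$ left neurons supply the coordinates of each right neuron, layer by layer. The output is a real-affine function of the coordinates of the last layer. ∎

## 4 Approximation Results

This section gives two obstructions to changing sides without adding a layer. The first is algebraic and applies at every depth. The second is analytic and concerns one hidden layer.

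### 4.1 Every Non-Commutative Algebra

Let $n\ge2$. For two inputs $x_1,x_2$ such that $z=x_1+x_2e_1$ is not real, define

$$u_1=\frac z{|z|},\qquad u_{\ell+1}=\frac{u_\ell+1}{|u_\ell+1|}.$$

Each step bisects the angle with the real axis. The scalar parts $\phi_\ell=[u_\ell]_0$ satisfy

$$\phi_1^2=\frac{[z]_0^2}{|z|^2},\qquad \phi_\ell=2\phi_{\ell+1}^2-1. \tag{1}$$

**Theorem 2** *Let $n\ge2$ and $L\ge1$, and let $B\subset\mathcal A^2$ be a closed ball of positive radius on which $z$ is nowhere real. On $B$ the function $u_L$ is a limit of right networks with $L$ hidden layers of one neuron each. For every $K$ there is an $\varepsilon>0$ such that each left network with at most $L$ hidden layers and at most $K$ neurons differs from $u_L$ by at least $\varepsilon$ somewhere on $B$.*

**Proof:** The first assertion holds because $f(\lambda z)\to z/|z|$ as $\lambda\to\infty$, uniformly on compact sets that avoid $0$.

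Suppose the second fails. Then one fixed left architecture approximates $u_L$ arbitrarily well. The condition that the error on $B$ is less than $t$ is semialgebraic in $t$ and the weights (biases included). We may therefore choose such weights as semialgebraic functions of $t$. For small $t>0$ they are convergent Puiseux series in $t$ (Bochnak, Coste & Roy 1998, van den Dries 1998).

Let $F\subset\mathcal R$ be the countable field generated by the coefficients of these series. Fix a point $x=(x_1,x_2)\in B$ whose $2d$ coordinates are algebraically independent over $F$. Define real fields as follows:

- $E_0$ is generated over $F$ by the coordinates of $x$.
- $E_1$ is generated over $E_0$ by the numbers $|w_1x_1+w_2x_2+\theta|$, where $w_1,w_2,\theta$ have coordinates in $F$.
- For $\ell\ge1$, $E_{\ell+1}$ is generated over $E_\ell$ by the square roots of its positive elements.

At the input $x$, the values of layer $\ell$ are Puiseux series in $t$ whose coefficients have coordinates in $E_\ell$. To see this, write a non-zero argument of a neuron as $v(t)=t^\nu(v^0+\cdots)$ with $v^0\ne0$. By the binomial series, the coefficients of $|v(t)|$ and $f(v(t))$ require only the coefficients of $v(t)$ and the single number $|v^0|$. In the first layer $v^0$ has the form $w_1x_1+w_2x_2+\theta$ over $F$. The claim follows by induction. Letting $t\to0$ gives $\phi_L(x)\in E_L$.

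We now embed $E_L$ in the field of complex Puiseux series in a new variable $\tau$. The coordinates of $z$ and $x_2$ are algebraically independent generators of $E_0$ over $F$. Fix $F$ and all of these generators except $[z]_1$, and send

$$[z]_1\longmapsto\Big(\tau-\sum_{A\ne1}[z]_A^2\Big)^{1/2}\in\mathbf C[[\tau]].$$

This series is transcendental over $\mathbf C$. We thus get an embedding of $E_0$ in $\mathbf C((\tau))$ that sends $Q=|z|^2$ to $\tau$. The constant term of the series is not real, so its minimal polynomial over the field of the other generators is $Q$, regarded as a polynomial in $[z]_1$. Consequently a polynomial in $x$ over $F$ is sent to a series of order $0$ unless $Q$ divides it.

No non-zero polynomial $|w_1x_1+w_2x_2+\theta|^2$ is divisible by $Q$. If it were, it would be a constant multiple of $Q$ and have the same real zeros. This would force $\theta=0$, and the zero set would then be closed under right multiplication. But $(-e_1,1)$ is a zero of $Q$ and $(-e_1e_2,e_2)$ is not.

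The complex Puiseux series form an algebraically closed field, so the embedding extends to $E_L$. A series of order $0$ in $\mathbf C((\tau))$ has its square roots in that field. Hence $E_1$ is sent into $\mathbf C((\tau))$. Square roots of elements of $\mathbf C((\tau^{1/j}))$ lie in $\mathbf C((\tau^{1/2j}))$, so every non-zero element of $E_L$ has order in $2^{1-L}\mathbf Z$.

By (1), however, $\phi_1$ has order $-1/2$ and each later $\phi_\ell$ has half the order of its predecessor. So $\phi_L$ has order $-2^{-L}$, a contradiction. ∎

### 4.2 One Hidden Layer and Moderate Weights

Take $M$, $I$ and $e^s$ from Lemma 1, and fix $u\in I$ with $|u|=1$. Consider the single random input

$$x=\xi u+\sum_{s=2}^M\sigma_sue^s .$$

Here $\xi=\cos\varphi$ with $\varphi$ uniform on $[0,2\pi]$, and the $\sigma_s$ are uniform signs, all independent. The target is the Chebyshev polynomial $C_M(\xi)=\cos M\varphi$. The error of a network is the root mean square difference between the target and the scalar part of its output.

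**Theorem 3** *For $0<\delta<1$, error $\delta$ is achieved by a right network with one hidden layer, $O(M/\delta)$ neurons and weights of norm $O((M/\delta)^4)$. Every left network with one hidden layer and error at most $1/2$ has*

$$\sum_j|\alpha_j|\ge\frac1{32}\Big(\frac32\Big)^M .$$

**Proof:** A right neuron can discard the signs:

$$f\big(\lambda(x\pi_I-\xi_0u)\big)=\frac{\lambda(\xi-\xi_0)}{1+\lambda|\xi-\xi_0|}\,u .$$

The output weight $\sum_A[u]_Ae_A^{-1}$ makes the scalar part equal to this fraction. The fraction is within $O(\lambda^{-1/4})$ of $\operatorname{sign}(\xi-\xi_0)$ in root mean square. Since $C_M$ has total variation $2M$, it is within $\delta/2$ of a step function with $O(M/\delta)$ jumps of total height $O(M)$. Taking $\lambda$ of order $(M/\delta)^4$ proves the first assertion.

Now consider a left term $h=[\alpha f(wx+\theta)]_0$, and put $v=wu\in I$. If $v=0$ then $h$ is constant, so suppose $v\neq0$. For $s\ge2$, the component of $wx+\theta$ in $Ie^s$ is $\sigma_sve^s$ plus a constant. By the parallelogram law, its norm is at least $|v|$ for at least one value of $\sigma_s$. So, except on a set of signs of probability at most $2^{1-M}$,

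$$wx+\theta=(\xi-\xi_0)v+v',\qquad v'\perp v,\quad |v'|\ge|v|,$$

where the real number $\xi_0$ and the vector $v'$ do not depend on $\xi$.

Fix such signs. For complex $\xi$ with $|\operatorname{Im}\xi|\le\frac12$ we have

$$\operatorname{Re}\big((\xi-\xi_0)^2|v|^2+|v'|^2\big)\ge\tfrac35\big(|\xi-\xi_0|^2|v|^2+|v'|^2\big).$$

Thus $h$ extends holomorphically to this strip, with $|h|\le2|\alpha|$. The strip contains $\cos\varphi$ whenever $|\operatorname{Im}\varphi|\le\ln\frac32$. Shifting the contour in $\varphi$ shows that the mean of $h\cos M\varphi$ has modulus at most $2|\alpha|(2/3)^M$.

For the exceptional signs we use $|h|\le|\alpha|$. Altogether $|\mathbf E[hC_M]|\le4|\alpha|(2/3)^M$. Now $\mathbf E[C_M]=0$ and $\mathbf E[C_M^2]=\frac12$, so a scalar output $G$ with error at most $\frac12$ satisfies $\mathbf E[GC_M]\ge\frac18$. The bound follows. ∎

## 5 Classification Results

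We now separate the two sides at constant error, at every depth and with unrestricted weights. The task will be to decide on which side of the graph of a polynomial $P$ a point lies. A certain matrix of derivatives of $P$ is invertible, while the same matrix is singular for generic level sets of a small left network. Some background is needed to pass from the accuracy of a classifier to the derivatives of its level sets.

### 5.1 Definable Functions

*Definable* means definable with parameters in the o-minimal structure $\mathcal R_{\rm an,exp}$ (van den Dries & Miller 1994). This covers functions built from arithmetic, square roots, exponentials and finitely many case distinctions. Two standard facts are used (van den Dries 1998, Chapters 3 and 7).

**(D1)** Each member of a definable family of subsets of $\mathcal R$ is a finite union of points and intervals, and their number is bounded over the family.

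**(D2)** Boundaries of definable sets have measure zero. For every $k$, the domain of a definable function splits into finitely many definable pieces, on each of which the function is the restriction of a $C^k$ function on a neighbourhood of the piece.

**Lemma 2** *Let $g_\omega$ be a definable family of real functions on subsets of $[0,1]^D$, let $\partial$ be a partial derivative of any positive order, and let $\varepsilon,\delta>0$. There is an $\eta>0$ such that, for all $\omega$, the set where $|g_\omega|\le\eta$ and $|\partial g_\omega|>\varepsilon$ has measure at most $\delta$.*

**Proof:** By (D2) we may work on the open set where $g_\omega$ has enough continuous derivatives. First let $\partial=\partial_i$. By (D1), the set in question meets each line parallel to the $i$th axis in at most $J$ points and intervals, with $J$ independent of $\omega$, $\eta$ and the line. Each interval has length at most $2\eta/\varepsilon$, so the measure is at most $2J\eta/\varepsilon$.

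For $\partial=\partial'\partial_i$, apply induction to the family $\partial_ig_\omega$ with $\varepsilon$ and $\delta/2$, obtaining a number $\eta'$. Then apply the first case to $g_\omega$ with $\eta'$ and $\delta/2$. ∎

### 5.2 A Polynomial of Full Rank

Fix $L\ge1$. For the rest of Section 5, $n$ is sufficiently large in terms of $L$. Put $t=\lfloor\frac14n^{2^{-L}/3}\rfloor$ and define integers by

$$k_{-1}=k_0=c_0=1,\qquad k_{\ell+1}=c_\ell k_\ell+k_{\ell-1}\ \ (0\le\ell\le L),\qquad c_\ell=tk_\ell\ \ (1\le\ell\le L),$$

$$r_{L+1}=0,\qquad r_L=1,\qquad r_{\ell-1}=c_\ell r_\ell+r_{\ell+1}\ \ (0\le\ell\le L).$$

Write $a=r_{-1}$, $b=r_0$ and $k=k_{L+1}$. Then $k_1=2$, $k_2=4t+1$ and $b<a\le(1+\frac1{2t})b$. The quantity $k_{\ell+1}r_\ell+k_\ell r_{\ell+1}$ does not depend on $\ell$, so

$$k=a+b,\qquad r_\ell\ge\frac k{2k_{\ell+1}}\quad(0\le\ell\le L). \tag{2}$$

From $2tk_{\ell+1}\le(2tk_\ell)^2$ we get $k\le(4t)^{2^L}\le n^{1/3}$.

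Let $\mu$ be the largest integer with $k\mu^b<d$. Then $\mu^b\ge d/(k2^b)$ and $\log_2\mu\ge(1-o(1))n^{2/3}$. Hence

$$\mu^b=d^{1-o(1)},\qquad \mu^a=d^{1+o(1)},\qquad \mu^k\ge d,\qquad (8k)^k=\mu^{o(1)}. \tag{3}$$

The variables of $P$ come in groups. A *positive group* consists of $\mu^a$ real variables $T_{-1}(\alpha)$, indexed by the words $\alpha$ of length $a$ in $\mu$ letters. A *negative group* consists of $\mu^b$ variables $T_0(\alpha)$, indexed by the words of length $b$. For $0\le\ell\le L$ and a word $\alpha$ of length $r_{\ell+1}$, set

$$T_{\ell+1}(\alpha)=\sum_{\beta_1,\dots,\beta_{c_\ell}}T_{\ell-1}(\beta_1\cdots\beta_{c_\ell}\alpha)\prod_{j=1}^{c_\ell}T^{(j)}_\ell(\beta_j). \tag{4}$$

The $\beta_j$ range over words of length $r_\ell$, and the $T_\ell^{(j)}$ are copies of $T_\ell$. The $c_\ell+1$ factors use disjoint sets of groups. Let $P=T_{L+1}$, whose index is the empty word. It involves $k$ groups, and we write $\xi\in\mathcal R^D$ for the vector of all its variables.

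Let $S$ be a set of $i$ positive and $j$ negative groups, and put $w(S)=ia-jb$. An *$S$-array* has one index for each group of $S$, ranging over the variables of that group. We regard it as a $\mu^{ia}\times\mu^{jb}$ matrix. Following Limaye et al. (2021), its *relative rank* is

$$\operatorname{rel}(H)=\operatorname{rank}(H)\,\mu^{-(ia+jb)/2}.$$

Relative rank is subadditive, and it is multiplicative for tensor products of arrays on disjoint sets of groups. The shape of the matrix gives

$$\operatorname{rel}(H)\le\mu^{-|w(S)|/2}\le1. \tag{5}$$

For a function $g$, let $\partial_Sg$ be the $S$-array of its mixed derivatives with one derivative in each group of $S$. When $S$ contains all $k$ groups we write $\partial_*g$.

**Lemma 3** *The matrix $\partial_*P$ is a permutation matrix. If $0\le\ell\le L$ and $0<|S|<k_{\ell+1}$, then $|w(S)|\ge r_\ell$. In particular $|w(S)|\ge1$ for every non-empty proper set of groups.*

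**Proof:** Call each letter position in the index of a group a slot. By induction on (4), the letters of $\alpha$ in $T_\ell(\alpha)$ fill slots of positive groups for odd $\ell$ and of negative groups for even $\ell$. The remaining slots are matched in pairs of opposite sign. The polynomial $T_\ell(\alpha)$ is the sum, over all ways of giving equal letters to matched slots, of the resulting product of one variable from each group. In $P$ all slots are matched. A choice of positive variables therefore occurs with exactly one choice of negative variables, and conversely.

For the second assertion, put $v_{-1}=(1,0)$, $v_0=(0,1)$ and $v_{\ell+1}=c_\ell v_\ell+v_{\ell-1}$. The entries of $v_\ell$ sum to $k_\ell$, and the form $ia-jb$ takes the value $(-1)^{\ell+1}r_\ell$ on $v_\ell$. The vectors $v_\ell,v_{\ell+1}$ form a basis of $\mathbf Z^2$. Write the pair $(i,j)$ belonging to $S$ as $sv_\ell+s'v_{\ell+1}$. The condition $0<sk_\ell+s'k_{\ell+1}<k_{\ell+1}$ forces $s\ne0$ and $ss'\le0$. Hence $|w(S)|=|sr_\ell-s'r_{\ell+1}|\ge r_\ell$. ∎

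### 5.3 Right Networks

We next encode $\xi$, and one further real variable $y$, as Clifford inputs. Since $(c_1+1)\mu^b<d$, there are mutually orthogonal subspaces $W_0,\dots,W_{c_1}$ of $\mathcal A$, each spanned by $\mu^b$ basis elements other than $1$. Identify each of them with $\mathcal R^{\mu^b}$.

Regard a negative group as one vector of length $\mu^b$. Regard a positive group as $\mu^{r_1}$ such vectors, indexed by the last $r_1$ letters. Each $T_1(\alpha)$ is then the inner product of two vectors.

In every copy of $T_2$, place the vectors of the factor $T_1^{(j)}$ in $W_j$. Place all the other vectors in $W_0$, together with $y$ times a fixed unit vector. By Lemma 1, each of these vectors can be written uniquely as

$$X=\sum_{s=1}^Mx_se^s,\qquad x_s\in I. \tag{6}$$

The inputs to the network are all these $x_s$. They depend linearly on $(\xi,y)$, and by (3) their number is $N\le M(k\mu^{r_1}+1)\le d$. Right weights can reassemble every $X$, whereas left weights can never move the inputs out of $I$.

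**Lemma 4** *On the encoded inputs, $y-P(\xi)$ is a limit of right networks with $L$ hidden layers and at most $d^2$ neurons.*

**Proof:** Let $X_1,Y_1,\dots,X_h,Y_h$ be available as arguments for a layer. Suppose that they are orthogonal to $1$ and that different pairs lie in orthogonal subspaces. For real $\lambda_j,\lambda_j'$ put $\zeta=\sum_j(\lambda_jX_j+\lambda'_jY_j)$. Then

$$f(1+\zeta)+f(1-\zeta)=\chi\Big(\sum_j|\lambda_jX_j+\lambda'_jY_j|^2\Big),\qquad \chi(s)=\frac2{1+\sqrt{1+s}} .$$

Differentiating once in each of the $2h$ parameters at $0$ gives

$$2^h\chi^{(h)}(0)\prod_j\langle X_j,Y_j\rangle .$$

The $h$th Taylor coefficient of $\chi$ is $(-1/4)^h$ times a Catalan number, so it is not zero. Taking finite differences, the product of the $h$ inner products is a limit of combinations of $2\cdot4^h$ right neurons in one layer.

A coordinate of a vector is its inner product with a constant vector. So by (6), the first layer can supply the entries of every copy of $T_2$, the entries of those copies of $T_1$ that are factors of a $T_3$, and $y$.

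A later layer can multiply any $h\le k$ real values supplied by the preceding layer. For this, take the $Y_j$ to be distinct basis elements other than $1$, and $X_j$ to be $Y_j$ times the $j$th value. The case $h=1$ copies a value. Thus layer $\ell$ can supply the entries of every copy of $T_{\ell+1}$ by (4). Each entry needs to be copied at most once, and $y$ is copied through all the layers.

There are fewer than $k$ copies of $T_1,\dots,T_{L+1}$ in all. Each needs at most $\mu^a$ products and has at most $\mu^a$ entries. The number of neurons is therefore at most $2\cdot4^k(2k\mu^a+L)=d^{1+o(1)}$. ∎

### 5.4 Competing Networks

The lower bound covers more than left networks with activation $f$.

**Definition 2** *A* competing network *is a network with a continuous definable activation function, of one of the following kinds:*

*(a) a left network over $\mathcal A$ whose activation has the form $z\mapsto g(|z|^2)z$ with $g$ real-valued;*

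*(b) a real, complex or quaternion network of either side, whose inputs are fixed real-linear functions of the Clifford inputs;*

*(c) a network over $\mathcal A$ of either side whose activation applies a real function to each coordinate.*

Put $\kappa=2^{-L-2}$.

**Lemma 5** *Let $G(\xi,y)$ be the scalar part of the output, on the encoded inputs, of a competing network with at most $L$ hidden layers and at most $d^{n^\kappa}$ neurons. Outside a closed definable null set $Z$, the function $G$ is $C^k$ and $\operatorname{rel}(\partial_*G)\le\frac12$.*

**Proof:** Call each real coordinate of a neuron a unit. The number $U$ of units is at most $d^{1+n^\kappa}\le d^{t/(30L)}$. Only two properties of the network are needed.

First, each unit in the first layer is a definable function of at most $m=\dim I$ affine forms in $(\xi,y)$. In case (a) this is because $\sum_iw_ix_i\in I$. In the other cases four forms suffice.

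Second, each later unit is a definable function of at most four polynomials of degree at most two in the units of the preceding layer. In case (a) these are $[z]_A$ and $|z|^2$.

Apply (D2) to each of these definable functions, and let $Z$ be the union of the boundaries of the preimages in $\mathcal R^{D+1}$ of the pieces. Near a point outside $Z$, each of the functions can be replaced by a $C^k$ function without changing any unit. At such a point we claim that every unit $o$ of layer $\ell$ satisfies

$$\operatorname{rel}(\partial_So)\le\rho_\ell:=(dU^2)^{\ell-1}d^{-t/9}\qquad\text{whenever }|S|\ge k_{\ell+1}/2. \tag{7}$$

Let $\ell=1$, and let $S$ have $i$ positive and $j$ negative groups. By the chain rule, $\partial_So$ factors through spaces of dimensions $m^i$ and $m^j$, so its rank is at most $m^{|S|/2}$. Every group has at least $\mu^b$ variables, and $m/\mu^b\le d^{-1/9}$ by Lemma 1 and (3). Since $|S|\ge2t$,

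$$\operatorname{rel}(\partial_So)\le(m/\mu^b)^{|S|/2}\le d^{-t/9}.$$

Suppose (7) holds for some $\ell<L$. Let $R$ be a polynomial of degree at most two in the units of layer $\ell$, and let $|S'|\ge k_{\ell+1}$. Leibniz's rule writes $\partial_{S'}R$ as a sum of at most $2^{k+1}U^2$ terms. In each term, some unit is differentiated in at least half of the groups of $S'$. Hence

$$\operatorname{rel}(\partial_{S'}R)\le2^{k+1}U^2\rho_\ell. \tag{8}$$

Now let $o$ be a unit of layer $\ell+1$, and let $|S|\ge k_{\ell+2}/2\ge tk_{\ell+1}^2/2$. By the chain rule, $\partial_So$ is a linear combination of at most $(4k)^k$ arrays

$$\partial_{S_1}R_1\otimes\dots\otimes\partial_{S_h}R_h .$$

Here $S_1,\dots,S_h$ partition $S$, and each $R_j$ is one of the polynomials on which $o$ depends.

If some block has at least $k_{\ell+1}$ groups, then by (5) the whole term obeys the bound (8). Otherwise $h\ge tk_{\ell+1}/2$, and each factor has relative rank at most $\mu^{-k/(4k_{\ell+1})}$ by Lemma 3, (2) and (5). The term then has relative rank at most $\mu^{-tk/8}\le d^{-t/8}\le\rho_\ell$. As $(4k)^k2^{k+1}\le d$, this proves (7) for $\ell+1$.

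Finally, $G$ is an affine function of the units of the last layer. Therefore

$$\operatorname{rel}(\partial_*G)\le U\rho_L\le d^{\,L+t/15-t/9}\le\tfrac12 .$$
∎

The next lemma transfers this loss of rank from $G$ to its level sets.

**Lemma 6** *Let $G$ and $Z$ be as in Lemma 5. Suppose that $\Phi$ is $C^k$ near $\xi$ and that $G$ is constant on its graph. If $(\xi,\Phi(\xi))\notin Z$ and $\partial_yG\ne0$ at this point, then $\partial_*\Phi(\xi)$ is singular.*

**Proof:** Differentiate $G(\xi,\Phi(\xi))$ once in each group. The result is zero, and it is a sum of at most $(k+1)^k$ terms

$$\partial_{S_0}\partial_y^hG\otimes\partial_{S_1}\Phi\otimes\dots\otimes\partial_{S_h}\Phi .$$

The sets $S_0,\dots,S_h$ partition the groups, and only $S_0$ may be empty. Two of the terms are $\partial_*G$ and $(\partial_yG)\,\partial_*\Phi$. Every other term has at least two non-empty blocks, so its relative rank is at most $1/\mu$ by Lemma 3 and (5). By (3),

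$$\operatorname{rel}(\partial_*\Phi)\le\tfrac12+(k+1)^k/\mu<1 .$$
∎

### 5.5 The Separation Result

For $0<\eta<1$, define a distribution $\mathcal D_\eta$ of labelled inputs as follows. Choose $\xi$ uniformly in $[0,1]^D$ and, independently, a uniform label $\sigma=\pm1$. Put

$$y=P(\xi)+\sigma\eta$$

and encode $(\xi,y)$ as in Section 5.3. For all $\eta$ the inputs lie in one compact subset of $\mathcal A^N$, where $N\le d$. A network predicts $+1$ if the scalar part of its output is positive, and $-1$ otherwise.

**Theorem 4** *For every $L\ge1$ there is an $n_0$ such that the following holds for every algebra $\mathcal R_{p,q}$ with $p+q\ge n_0$, where $d=2^{p+q}$ and $\kappa=2^{-L-2}$.*

*(i) For each $\eta$, some right network with activation $f$, $L$ hidden layers and at most $d^2$ neurons classifies $\mathcal D_\eta$ without error. So does some left network with activation $f$, $L+1$ hidden layers and at most $d(d+1)^2$ neurons.*

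*(ii) Fix $\delta>0$ and one kind of competing network with its activation function, for example left networks with activation $f$. For all sufficiently small $\eta$, every such network with at most $L$ hidden layers and at most $d^{(\log_2d)^\kappa}$ neurons has error probability at least $\frac12-\delta$ on $\mathcal D_\eta$, whatever its weights.*

**Proof:** For (i), use Lemma 4 to approximate $y-P(\xi)$ within $\eta/3$ on the support of the distribution. Then use Theorem 1 to approximate that network within $\eta/3$.

For (ii), there are finitely many architectures, so we may fix one. Given its weights, the margin $\eta$ and a real number $c$, let

$$E_c=\{\xi\in[0,1]^D:\ G(\xi,P(\xi)-\eta)<c<G(\xi,P(\xi)+\eta)\}.$$

For $\xi\in E_c$, let $\Phi(\xi)$ be the least $y\in[P(\xi)-\eta,P(\xi)+\eta]$ with $G(\xi,y)=c$. This exists because $G$ is continuous. The functions $\Phi-P$ form a definable family, with the weights, $\eta$ and $c$ as parameters, and $|\Phi-P|\le\eta$.

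By Lemma 3, every matrix that is close enough to $\partial_*P$ is invertible. Apply Lemma 2 to each entry of $\partial_*(\Phi-P)$. This gives an $\eta_0>0$, independent of the weights and of $c$, with the following property.

(∗) *If $\eta<\eta_0$, then for all $\xi\in E_c$ outside a set of measure at most $\delta$, the function $\Phi$ is $C^k$ near $\xi$ and $\partial_*\Phi(\xi)$ is invertible.*

Suppose that $\eta<\eta_0$ and that some weights give error less than $\frac12-\delta$. Then both labels are predicted correctly on a set of $\xi$ of measure greater than $2\delta$. On this set

$$G(\xi,P(\xi)-\eta)\le0<G(\xi,P(\xi)+\eta).$$

So $E_c$ has measure greater than $2\delta$ for all sufficiently small $c>0$.

Call $c$ *bad for $\xi$* if $G(\xi,y)=c$ at some $y$ where $(\xi,y)\in Z$ or $\partial_yG=0$. For almost every $\xi$, the fibre of $Z$ over $\xi$ is null, and hence finite by (D1). Off this fibre, the zeros of $\partial_yG(\xi,\cdot)$ form finitely many points and intervals. So for almost every $\xi$ only finitely many $c$ are bad. By Fubini's theorem we can choose a small $c>0$ that is bad only for a null set of $\xi$.

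For this $c$, Lemma 6 shows that $\partial_*\Phi$ is singular almost everywhere on $E_c$. Since $E_c$ has measure greater than $2\delta$, this contradicts (∗). ∎

## 6 Conclusion and related work

For the activation $z/(1+|z|)$, left and right networks over a non-commutative Clifford algebra are different models at every depth. When size is bounded and arbitrary accuracy is required, one extra hidden layer is both necessary and sufficient to pass between them. Over large algebras the difference is superpolynomial, even if the task is only to beat chance on a problem of small margin.

The results have limits. Theorem 2 gives no rate, and a separation at constant error for the quaternions themselves is not proved here. In Theorem 4 the margin is not estimated, and the weights of the right networks are not bounded as the margin shrinks. Some irregularity of this kind may be hard to avoid: for ReLU networks, Vardi & Shamir (2020) showed that deep separations under regular distributions would settle open problems about threshold circuits. Theorem 3 needs only polynomial precision, but it treats one hidden layer. None of the theorems concerns the convergence of back-propagation.

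The activation comes from Georgiou & Koutsougeras (1992), and the question of sides from Pearson (2003). Neurons with weights on both sides were studied by Buchholz & Sommer (2008). Voigtlaender (2023) characterised the universal activation functions for complex networks, and Valle, Vital & Vieira (2024) proved universality for coordinatewise activations over non-degenerate algebras. Those are density theorems, and they do not compare the cost of the two sides.

The closest lower bounds for networks compare different depths. Eldan & Shamir (2016) separated one hidden layer from two, and Safran (2026) proved an exponential separation between all consecutive depths of ReLU networks. The comparison here is between networks of equal depth, with the same algebra and the same activation.

Several ideas are borrowed. The rank method of Section 5 goes back to Nisan & Wigderson (1997). Groups of unequal size, and the induction that distinguishes one large block from many unbalanced blocks, are due to Limaye et al. (2021), who also proved a depth hierarchy for arithmetic circuits. Bhargav, Dutta & Saxena (2022) refined the choice of sizes by Diophantine approximation. The additions made here are the encoding in a left ideal, a hard polynomial that right neurons reach without an extra layer, and the passage to decision boundaries. Obtaining polynomials from finite differences of neurons is standard (Leshno, Lin, Pinkus & Schocken 1993). The proof of Theorem 2 is in the tradition of field-theoretic bounds on the nesting depth of radicals (Landau 1992), and the contour shift in Theorem 3 is Bernstein's classical estimate.

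## References

Bhargav, C. S., Dutta, S. & Saxena, N. 2022, Improved lower bound, and proof barrier, for constant depth algebraic circuits, *in* 'Proceedings of MFCS 2022'.

Bochnak, J., Coste, M. & Roy, M.-F. 1998, *Real Algebraic Geometry*, Springer.

Buchholz, S. & Sommer, G. 2008, 'On Clifford neurons and Clifford multi-layer perceptrons', *Neural Networks* **21**, 925–935.

Eldan, R. & Shamir, O. 2016, The power of depth for feedforward neural networks, *in* 'Proceedings of COLT 2016'.

Georgiou, G. M. & Koutsougeras, C. 1992, 'Complex domain backpropagation', *IEEE Transactions on Circuits and Systems II* **39**, 330–334.

Landau, S. 1992, 'Simplification of nested radicals', *SIAM Journal on Computing* **21**, 85–110.

Leshno, M., Lin, V. Y., Pinkus, A. & Schocken, S. 1993, 'Multilayer feedforward networks with a nonpolynomial activation function can approximate any function', *Neural Networks* **6**, 861–867.

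Limaye, N., Srinivasan, S. & Tavenas, S. 2021, Superpolynomial lower bounds against low-depth algebraic circuits, *in* 'Proceedings of FOCS 2021'.

Nisan, N. & Wigderson, A. 1997, 'Lower bounds on arithmetic circuits via partial derivatives', *Computational Complexity* **6**, 217–234.

Pearson, J. 2003, Clifford networks, *in* A. Hirose, ed., 'Complex-Valued Neural Networks: Theories and Applications', World Scientific.

Safran, I. 2026, 'Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks', arXiv:2608.23877.

Valle, M. E., Vital, W. L. & Vieira, G. 2024, 'Universal approximation theorem for vector- and hypercomplex-valued neural networks', arXiv:2401.02277.

van den Dries, L. 1998, *Tame Topology and O-minimal Structures*, Cambridge University Press.

van den Dries, L. & Miller, C. 1994, 'On the real exponential field with restricted analytic functions', *Israel Journal of Mathematics* **85**, 19–56.

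Vardi, G. & Shamir, O. 2020, 'Neural networks with small weights and depth-separation barriers', arXiv:2006.00625.

Voigtlaender, F. 2023, 'The universal approximation theorem for complex-valued neural networks', *Applied and Computational Harmonic Analysis* **64**, 33–61.
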